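# Which Changes Can Be Listed First? Counting, Listing and Sorting Change Points in Highly Dependent Data

Claude

*Autonomous unpublished manuscript*

## Abstract

The change points of a piecewise stationary ergodic sequence cannot be counted. Khaleghi and Ryabko showed that, given a lower bound on their spacing, they can nevertheless be placed at the head of a list. We determine the scope of this relaxation for finite alphabets and consistency in probability. Call a class of changes *scorable* if some statistic stays away from zero on the class and tends to zero off it. The changes in a Borel class can be counted if and only if the class **and** its complement are scorable. They can be listed first if and only if the class **or** its complement is scorable. Without the spacing bound, they can be listed first if and only if the class itself is scorable. We also characterize the measures of size by which a list can be sorted, and show that no nontrivial sorting is possible without the spacing bound. In particular, the changes that affect only the dependence structure cannot be listed first.

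## 1 Introduction

A sequence $X_1,\dots,X_n$ consists of an unknown number of segments, each drawn from an unknown stationary ergodic process. No procedure can consistently tell how many changes it contains [18]. Khaleghi and Ryabko [10] therefore asked for a *list* of positions that begins with the true change points, in some order, and may continue arbitrarily. They constructed one from a known lower bound $\lambda$ on the relative lengths of the segments. We ask which changes can be put at the head of such a list, in which order, and whether $\lambda$ is needed.

**Motivation.** A list is read from the top, and its reader seldom cares about every change. The interesting ones may be those that move the mean by at least a given amount [5], or those that alter the dependence but preserve the marginal distribution. The reader may also want the largest changes first.

The proof in [10] rests on a score that vanishes where there is no change and stays positive where there is one. No threshold for this score is consistent, but sorting needs no threshold. A general list estimator appears to have much more freedom: it can compare candidates in pairs, by a rule that need not even be transitive. We show that, for separating one class of changes from the rest, this freedom adds exactly one possibility. The score may vanish on the interesting changes instead.

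**Related Work.** The list estimator of [10] is used in [11] to count changes when the number of distinct distributions is known. In [12] the parameter $\lambda$ is avoided when the number of changes is known, by weighting scales, an idea we borrow. See [20] for a survey. These works treat all changes alike.

Much is known about which hypotheses can be *tested*. For i.i.d. data the criterion, under regularity conditions, is that both hypotheses be $F_\sigma$ [4, 2]. Genin and Kelly [6] show that a single $F_\sigma$ condition corresponds to verifiability in the limit, and our scorable classes are an analogue of their notion. Tests for ergodic processes are studied in [15, 19, 22], and estimable functionals in [16, 17, 7]. Listing requires a weaker ability, namely choosing which of two samples satisfies a hypothesis. In computability theory this idea underlies Jockusch's semirecursive sets [8]. We know of no statistical characterization of it, even for coin tosses.

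**Results.** Theorem 1 characterizes the classes of changes that can be counted, listed with $\lambda$, and listed without $\lambda$. Its main part is the converse for lists: every consistent list estimator yields a score for the class or for its complement. Theorem 2 characterizes the attainable orders. Segments may depend on each other arbitrarily.

For the problem of [10], it follows that $\lambda$ can be dropped, with consistency in probability. What $\lambda$ provides is the ability to sort. With it, changes can be sorted by distributional distance or by the jump in entropy rate, though not by Ornstein's distance $\bar d$. For classes defined through one-dimensional marginals, listability means "$F_\sigma$ or $G_\delta$" for i.i.d. segments and "open or closed" for ergodic ones.

**Organization.** Sections 2 and 3 set up the problem. Section 4 gives the algorithms and theorems, and Section 5 the proofs. Section 6 works out examples, and Section 7 lists open questions.

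## 2 Notation and definitions

The alphabet $\mathcal X$ is finite, with $|\mathcal X|\ge2$. Let $\mathcal S$ be the set of stationary processes and $\mathcal E\subset\mathcal S$ the set of ergodic ones. Write $\mu|_n$ for the law of the first $n$ symbols under $\mu$, and $\nu(\mathbf x,w)$ for the frequency of the word $w$ in $\mathbf x$. The distributional distance is
$$d(\mu,\mu'):=\sum_{w}2^{-|w|}\,|\mu(w)-\mu'(w)|\le2,$$
where $w$ ranges over nonempty words. Substituting frequencies in one or both arguments gives $\hat d$. The space $(\mathcal S,d)$ is compact, its balls are convex, and $\mathcal E$ is a $G_\delta$ subset, hence Polish.

A *model* is a nonempty Borel set $M\subseteq\mathcal E$ such that every process in its closure is a mixture of members of $M$. Both $\mathcal E$ and the set of i.i.d. processes are models. Put $\Theta:=M\times M$, and let $\Delta$ be its diagonal.

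For $a=(\mu,\mu')\in\mathcal S^2$, let $\Gamma_n(a)$ be the set of couplings of $\mu|_n$ and $\mu'|_n$. A *statistic* $s$ is a sequence of functions $s_n:\mathcal X^n\times\mathcal X^n\to[0,1]$. We write $Ps_n$ for the expectation under $P$. Convergence *under $a$* means convergence in probability along every sequence $P_n\in\Gamma_n(a)$. The statistic *stays positive under $a$* if
$$\lim_{\delta\downarrow0}\ \limsup_{n}\ \max_{P\in\Gamma_n(a)}P(s_n<\delta)=0 .$$

**Definition 1.** Let $A,B\subseteq\Theta$ be disjoint. The set $A$ is *scorable against $B$* if some statistic, called a score, tends to $0$ under every $b\in B$ and stays positive under every $a\in A$. It is *testable against $B$* if the statistic can be chosen to tend to $1$ under every $a\in A$. We omit "against $B$" when $B=\Theta\setminus A$.

We use three elementary facts.

**(F1)** For a law $\beta$ on $\mathcal X^n$, let $\langle\beta\rangle$ be the process obtained by concatenating independent blocks of law $\beta$ and shifting by a uniform random phase. It is stationary and ergodic [21]. For $\mu\in\mathcal S$, the *block approximations* $\langle\mu|_n\rangle$ converge to $\mu$ and have one-dimensional marginal $\mu|_1$.

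**(F2)** For fixed $n$, the set $\Gamma_n(a)$ depends continuously on $a\in\mathcal S^2$ in the Hausdorff metric. To see this, modify each coordinate by a maximal coupling.

**(F3)** Let $\Omega$ be the weakly compact set of laws on pairs of infinite sequences that are invariant under shifting either sequence alone. Under $Q\in\Omega$, the limiting frequencies of the two sequences almost surely define a pair of ergodic processes. Denote its law by $W_Q$. Letting $n\to\infty$ in $Q(w\times w')=\mathbb E_Q[\nu(X_{1..n},w)\,\nu(X'_{1..n},w')]$ gives
$$Q=\int\rho\otimes\rho'\,dW_Q(\rho,\rho').$$

For $U\subseteq\Theta$, let $K(U)$ be the compact set of those $Q\in\Omega$ whose pair of marginals lies in the closure of $U$ in $\mathcal S^2$. Since $M$ is a model, $W_Q(\Theta)=1$ for these $Q$. We call $U$ *$\varepsilon$-free of* a Borel set $B$ if $W_Q(B)\le\varepsilon$ for all $Q\in K(U)$.

## 3 Problem Formulation

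The sample $X_{1..n}$ has boundaries $0=\pi_0<\pi_1<\dots<\pi_{\kappa+1}=n$. Here $\kappa$ is fixed, $\pi_k/n\to\theta_k$, and $\lambda_{\min}:=\min_k(\theta_k-\theta_{k-1})>0$. The segment $X_{\pi_{k-1}+1..\pi_k}$ is a sample of a fixed process $\rho_k\in M$. The joint law of the segments is arbitrary and may vary with $n$. All these objects are unknown.

The *type* of $\pi_k$ is $a_k:=(\rho_k,\rho_{k+1})$, and $\pi_k$ is a *change point* if $a_k\notin\Delta$. Unlike [10], we allow $a_k\in\Delta$, so a process may restart without changing. This strengthens the positive results. It is also used in the converses, which concatenate arbitrary samples.

A *size* is a Borel function $F:\Theta\to[0,\infty)$ that vanishes on $\Delta$. Let $\kappa_F$ be the number of boundaries with $F(a_k)>0$. A *class* is a Borel set $R\subseteq\Theta\setminus\Delta$, which we identify with the size $\mathbb 1_R$.

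**Definition 2.** An estimator that outputs a list $\hat\pi_1,\hat\pi_2,\dots$ is *$F$-consistent* if, for every $\varepsilon>0$, the following has probability tending to $1$. The boundaries of positive size can be enumerated as $\pi_{k_1},\dots,\pi_{k_{\kappa_F}}$ so that
$$F(a_{k_1})\ge F(a_{k_2})\ge\cdots\qquad\text{and}\qquad|\hat\pi_j-\pi_{k_j}|\le\varepsilon n\quad\text{for all }j\le\kappa_F .$$

**Definition 3.** A size $F$ is *listable* if for every $\lambda>0$ some estimator is $F$-consistent whenever $\lambda_{\min}\ge\lambda$. It is *freely listable* if one estimator is $F$-consistent for all $\lambda_{\min}>0$. A class $R$ *can be counted* if for every $\lambda>0$ some estimator equals $\kappa_R$ with probability tending to $1$ whenever $\lambda_{\min}\ge\lambda$.

The problem of [10] corresponds to $M=\mathcal E$ and $R=\Theta\setminus\Delta$.

## 4 Theoretical Results

Both algorithms below locate changes with the same profile. Put $m:=\lceil\sqrt n\rceil$ and
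$$D(t):=\max_{m\le H\le\min(t,\,n-t)}\ \frac Hn\ \min_{m\le h\le H}\hat d\,(X_{t-h+1..t},X_{t+1..t+h}),$$
where an empty maximum is $0$. Thus $D(t)$ is large only if the two sides of $t$ differ at every scale from $m$ up to a fraction of $n$.

For a length $L$, cut the sample into consecutive blocks of length $L$. If $t$ lies in block $i$, let $Z^L_j(t)$ be the pair formed by blocks $i-j$ and $i+j$. A statistic is given the value $0$ if either block is missing. The procedure $\mathrm{Greedy}(g,r,T)$ repeatedly outputs a maximizer of $g$ on $T$ and deletes from $T$ all points at distance less than $r$ from it.

> **Algorithm 1** (input: the sample and a statistic $s$).
> Return $\mathrm{Greedy}(g,2m,\{1,\dots,n\})$, where $g(t):=D(t)\,s_m(Z_2^m(t))$.

> **Algorithm 2** (input: the sample, a statistic $s$, and $\lambda$).
> 1. Take as candidates the output of $\mathrm{Greedy}(D,\lambda n/2,[\lambda n/2,\,n-\lambda n/2])$.
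> 2. With $L:=\lfloor\lambda n/15\rfloor$, give each candidate $t$ the median of $s_L(Z^L_j(t))$, $j=2,3,4$.
> 3. Return the candidates in decreasing order of these medians.

**Theorem 1.** *Let $R$ be a class.*

1. *$R$ can be counted if and only if both $R$ and $\Theta\setminus R$ are scorable.*
2. *$R$ is listable if and only if at least one of $R$ and $\Theta\setminus R$ is scorable.*
3. *If $R$ is scorable, it is freely listable. For $M=\mathcal E$ the converse holds.*

A *gap* of $F$ is a pair $u<v$ of values of $F$ with no value strictly between them.

**Theorem 2.** *Let $F$ be a size.*

1. *$F$ is listable if and only if both of the following hold:*
   - *(a) for every value $v$ of $F$, the set $\{F>v\}$ is testable against $\{F<v\}$;*
   - *(b) for every gap $u<v$, at least one of $\{F\ge v\}$ and $\{F\le u\}$ is scorable.*
2. *If some estimator $\hat F_n:\mathcal X^n\times\mathcal X^n\to\mathbb R$ tends to $F(a)$ under every $a\in\Theta$, then $F$ is listable. The converse holds if the values of $F$ form an interval.*
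3. *For $M=\mathcal E$, the size $F$ is freely listable if and only if it is a positive multiple of the indicator of a scorable class.*

Here is the idea behind the main converse. Running a list estimator on two concatenated pairs of samples gives a rule for comparing them. By Baire's theorem the rule is uniformly accurate on some product $U\times V$ with $U\subseteq R$ and $V\subseteq\Theta\setminus R$. Uniform accuracy passes to limits of $V$, which need not be ergodic. If such a limit has a substantial part in $R$, that part serves as a reference sample: members of $U$ rank above it, and every type outside $R$ ranks below it. Enough references on one side give a score. If neither side has enough, the two sides are so well separated that they can be tested.

Without $\lambda$, a short stretch containing a large change might be a rare fluctuation of a single ergodic process. The estimator must therefore rank it below any change of positive size between long segments. This rules out sorting by size.

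## 5 Proofs of Theorems 1 and 2

Lemma 1 supports the algorithms. Lemmas 2–4 prove the dichotomy, and Lemmas 5 and 6 extract the required statistics from list estimators.

**Lemma 1.** *(i) For each change point $\pi_k$ there is $c>0$ with $\Pr(D(\pi_k)>c)\to1$. (ii) The maximum of $D(t)$ over all $t$ at distance at least $m$ from every change point tends to $0$ in probability.*

*Proof.* Let $r(t)$ be the distance from $t$ to $\{\pi_0,\dots,\pi_{\kappa+1}\}$, and fix $\eta\in(0,1)$. Call a window $I=(t-h,t]$ or $I=(t,t+h]$ *admissible* if $h\ge\max(m,\eta r(t))$ and all segments that it meets have the same distribution $\rho$. We claim that $\hat d(X_I,\rho)\to0$ in probability, uniformly over admissible windows.

Fix a word $w$ and $\delta>0$. Within each segment, consider the indicators of the occurrences of $w$, centred at their mean. Apply the ergodic theorem forwards from the left end and backwards from the right end. It shows that, for all $u$, the sums of the first $u$ and of the last $u$ terms are at most $\delta u+C$ in absolute value. By stationarity, $C$ can be taken bounded in probability as $n\to\infty$.

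The boundaries cut $I$ into at most $\kappa+1$ pieces. Each piece lies within $r(t)+h\le(1+1/\eta)h$ of one end of its segment, and its sum is a difference of two of the sums above. Hence
$$|\nu(X_I,w)-\rho(w)|\le2(\kappa+1)(1+1/\eta)\,\delta+O\big((C+1)/m\big).$$
As $\delta$ is arbitrary and the tail of the series defining $\hat d$ is uniformly small, the claim follows.

For (i), take $H=\lfloor\lambda_{\min}n/2\rfloor$. All windows involved are admissible, so $D(\pi_k)\ge\frac12\lambda_{\min}\,d(\rho_k,\rho_{k+1})-o_P(1)$.

For (ii), the terms with $H<\eta n$ are at most $2\eta$. For $H\ge\eta n$, let $h$ be the smaller of $H$ and the distance from $t$ to the nearest change point. Both windows of length $h$ are admissible, with the same $\rho$. So $D(t)\le2\eta+o_P(1)$ uniformly in $t$, and $\eta$ is arbitrary. $\square$

**Lemma 2.** *Let $A,B\subseteq\Theta$ be disjoint Borel sets.*

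*(i) $A$ is scorable against $B$ if and only if there are countably many statistics $\varphi^j$, each tending to $0$ under every $b\in B$, such that*
$$\sup_j\ \liminf_n\ \min_{P\in\Gamma_n(a)}P\varphi^j_n=1\qquad\text{for all }a\in A. \tag{1}$$

*(ii) In that case, for every $\varepsilon>0$, the set $A$ is a countable union of sets that are $\varepsilon$-free of $B$.*

*Proof.* (i) Given a score $s$, take $\varphi^j=\mathbb 1\{s>1/j\}$. Conversely, take $s=\sum_j2^{-j}\varphi^j$. It tends to $0$ under $B$, and $P(s_n<2^{-j-1})\le2P(1-\varphi_n^j)$.

(ii) Let $U_{j,N}$ consist of the $a\in A$ such that $P\varphi_n^j\ge1-\varepsilon$ for all $n\ge N$ and $P\in\Gamma_n(a)$. These sets cover $A$. By (F2) the inequalities persist on their closures. For $Q\in K(U_{j,N})$, (F3) and bounded convergence give $1-\varepsilon\le\limsup_nQ\varphi_n^j\le1-W_Q(B)$. $\square$

The next lemma is a variant of the minimax construction of tests due to Kraft and Le Cam (see [13]). It is also related to Mokobodzki's approximation theorem for affine functions of the first Baire class (see [14]).

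**Lemma 3.** *Let $A\subseteq\Theta$ be Borel and $B=\Theta\setminus A$. Suppose that, for every $\varepsilon>0$, each of $A$ and $B$ is a countable union of sets $\varepsilon$-free of the other. Then $A$ is testable.*

*Proof.* Finite unions preserve $\varepsilon$-freeness. So for each $k\ge1$ there are increasing unions $A=\bigcup_jU^k_j$ and $B=\bigcup_jV^k_j$ whose terms are $1/k$-free of the other set. Let $E$ be the event that the limiting frequencies of two infinite sequences form a pair in $A$. Then $Q(E)\ge1-1/k$ on $K(U_j^k)$, and $Q(E)\le1/k$ on $K(V_j^k)$.

Fix $j$, and let $\mathcal K$ be the disjoint union of the compact sets $K(U_j^k)$ and $K(V_j^k)$, $k\le j$. Let $\psi$ range over $[0,1]$-valued functions of finitely many coordinates. Define the *error* of $\psi$ as $Q(1-\psi)$ on $K(U_j^k)$ and as $Q\psi$ on $K(V^k_j)$. Let $f_\psi\in C(\mathcal K)$ be the error minus $1/k$. The functions $f_\psi$ form a convex set.

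For a probability measure $\xi$ on $\mathcal K$, with mixture $Q_\xi:=\int Q\,d\xi$, we have
$$\int f_\psi\,d\xi\le Q_\xi|\psi-\mathbb 1_E|,$$
and the right side can be made arbitrarily small. If $\max f_\psi\ge1/j$ held for all $\psi$, Hahn–Banach separation from $\{f:\max f<1/j\}$ would give a $\xi$ with $\int f_\psi\,d\xi\ge1/j$ for all $\psi$. Hence some $\psi_j$ has error at most $2/k$ on $K(U_j^k)$ and $K(V_j^k)$, for all $k\le j$.

Given two words of length $n$, extend both periodically and shift them by independent uniform phases. Let $\psi_{j,n}$ be the expectation of $\psi_j$ over the phases. If the words have law $P\in\Gamma_n(a)$, the resulting pair of sequences has a law $\bar P\in\Omega$, and $P\psi_{j,n}=\bar P\psi_j$. On words of length $r$, the marginals of $\bar P$ are within $r/n$ of those of $a$ in total variation.

Thus, as $n\to\infty$ with $a$ varying in $U_j^k$, every limit point of $\bar P$ lies in $K(U_j^k)$, and likewise for $V^k_j$. By compactness there is $n_j$ such that, for $n\ge n_j$ and $k\le j$, the error of $\psi_{j,n}$ is at most $3/k$ under every $P\in\Gamma_n(a)$ with $a\in U^k_j\cup V^k_j$.

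Take the $n_j$ increasing, and use $\psi_{j,n}$ for $n_j\le n<n_{j+1}$. For each $k$, every $a\in\Theta$ lies in $U_j^k\cup V_j^k$ for all large $j$. So the error under $a$ tends to $0$. $\square$

A *comparator* is a sequence of functions $c_n(z,z')\in[0,1]$ of $z,z'\in\mathcal X^n\times\mathcal X^n$ with $c_n(z,z')+c_n(z',z)=1$. We read $c_n(z,z')$ as the probability of ranking $z$ above $z'$. It extends to laws by integration against their product. The error in ranking $a$ above $b$ is
$$e_n(a,b):=\max\{c_n(P',P):P\in\Gamma_n(a),\ P'\in\Gamma_n(b)\}.$$
By (F2), $e_n$ is continuous on $\mathcal S^2\times\mathcal S^2$.

**Lemma 4 (dichotomy).** *Let $A\subseteq\Theta$ be Borel and $B=\Theta\setminus A$. If a comparator has $e_n(a,b)\to0$ for all $a\in A$ and $b\in B$, then $A$ or $B$ is scorable.*

*Proof.* Fix $\varepsilon\in(0,1)$. Call $U\subseteq A$ *$\varepsilon$-good* if some statistic $\varphi$ tends to $0$ under every $b\in B$ and satisfies $\liminf_n\min_{P\in\Gamma_n(a)}P\varphi_n\ge1-\varepsilon$ for all $a\in U$.

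*Step 1. Let $U\subseteq A$ and $V\subseteq B$, and suppose $e_n\le\varepsilon^2$ on $U\times V$ for all $n\ge N$. Then $U$ is $\varepsilon$-good or $V$ is $\varepsilon$-free of $A$.*

Suppose that $Q\in K(V)$ has $W_Q(A)>\varepsilon$. Put
$$Q_A:=\frac1{W_Q(A)}\int_A\rho\otimes\rho'\,dW_Q,\qquad\varphi_n(z):=c_n(z,Q_A),$$
where laws of infinite sequences are restricted to length $n$. By (F3), $Q\ge\varepsilon Q_A$. Let $a\in U$, $P\in\Gamma_n(a)$ and $n\ge N$. Continuity of $e_n$ gives $c_n(Q,P)\le\varepsilon^2$, so
$$P(1-\varphi_n)=c_n(Q_A,P)\le\varepsilon^{-1}c_n(Q,P)\le\varepsilon .$$
For any $b\in B$, whether or not it lies in $V$, and any $P'\in\Gamma_n(b)$,
$$P'\varphi_n=c_n(P',Q_A)\le\varepsilon^{-1}\int_Ae_n(a',b)\,dW_Q(a')\longrightarrow0$$
by bounded convergence. So $U$ is $\varepsilon$-good.

*Step 2. Either $A$ is a countable union of $\varepsilon$-good sets, or $B$ is a countable union of sets $\varepsilon$-free of $A$.*

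Being Borel, $A$ and $B$ carry Polish topologies finer than the given ones [9, Theorem 13.1]. We use these topologies in this step. Let $A_0$ be the union of all open subsets of $A$ that are countable unions of $\varepsilon$-good sets. By the Lindelöf property, $A_0$ is itself such a union. Define $B_0\subseteq B$ in the same way, using sets $\varepsilon$-free of $A$.

Suppose that the closed sets $A_1=A\setminus A_0$ and $B_1=B\setminus B_0$ are both nonempty. The closed sets $\{e_n\le\varepsilon^2\text{ for all }n\ge N\}$, $N\ge1$, cover $A_1\times B_1$. By Baire's theorem one of them contains a product $U\times V$ of nonempty relatively open subsets of $A_1$ and $B_1$. The sets $A_0\cup U$ and $B_0\cup V$ are open, and by Step 1 one of them contradicts the maximality of $A_0$ or $B_0$.

*Step 3.* Suppose that neither $A$ nor $B$ is scorable. By Lemma 2(i), for all small $\varepsilon$ the set $A$ is not a countable union of $\varepsilon$-good sets. By Step 2, $B$ is a countable union of sets $\varepsilon$-free of $A$, for all small $\varepsilon$ and hence for all $\varepsilon$. The comparator $1-c_n$ gives the same statement with $A$ and $B$ exchanged. By Lemma 3, $A$ is testable. It is therefore scorable, a contradiction. $\square$

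**Lemma 5.** *If $F$ is listable, there is a comparator with $e_n(a,b)\to0$ whenever $F(a)>F(b)$.*

*Proof.* Run the estimator for $\lambda=1/4$ on the concatenation $zz'$, whose boundaries are $n,2n,3n$. Let $c'_n(z,z')$ be the probability that the list has an entry in $(n/2,3n/2)$ not preceded by any entry in $(5n/2,7n/2)$.

Let $z$ and $z'$ have types $a$ and $b$ with $F(a)>F(b)$. Whatever the size of the middle boundary, Definition 2 gives $c'_n(z,z')\to1$ and $c'_n(z',z)\to0$ in probability. Take $c_n(z,z'):=\frac12\big(c'_n(z,z')+1-c'_n(z',z)\big)$. $\square$

The last lemma hides a change inside an ergodic process, in the spirit of the constructions in [16, 18].

**Lemma 6.** *Let $M=\mathcal E$, let $F$ be freely listable, and let $F(\sigma,\sigma')>0$. There is a countable family of statistics that all tend to $0$ under every $a$ with $F(a)<F(\sigma,\sigma')$, and that satisfies (1) with $A=\{F>0\}$.*

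*Proof.* For $z\in\mathcal X^n\times\mathcal X^n$ and $y\in\mathcal X^n$, run the estimator on $zy$. Let $\psi_n(z,y)$ be the probability that the list has an entry in $(n/2,3n/2)$ not preceded by any entry beyond $2n+n/8$.

Let $\zeta$ range over a countable dense subset of $\mathcal E$, and $\gamma$ over the rationals in $(0,1/8)$. Put $\ell=\lceil\gamma n\rceil$, and draw $J$ uniformly from the integers in $[n/4,n/2)$. Let $Y$ be the concatenation of independent samples of $\zeta,\sigma,\sigma',\zeta$ with lengths $J,\ell,\ell,n-J-2\ell$. Define $\varphi_n^{\zeta,\gamma}(z):=\mathbb E\,\psi_n(z,Y)$.

If $F(a)<F(\sigma,\sigma')$, consistency puts the boundary $2n+J+\ell$ ahead of every entry near $n$. This holds uniformly in $J$, because every sequence of values $J/n$ has a convergent subsequence. So $\varphi^{\zeta,\gamma}\to0$ under $a$.

Now let $F(a)>0$ and $\varepsilon>0$. If $y$ is a sample of a single ergodic process, consistency gives $\psi_n\to1$. Hence the closed sets
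$$C_N:=\{\mu\in\mathcal E:(P\otimes\mu|_n)(1-\psi_n)\le\varepsilon\ \text{ for all }n\ge N,\ P\in\Gamma_n(a)\}$$
cover $\mathcal E$. By Baire's theorem some $C_N$ contains a neighbourhood of one of our $\zeta$.

Let $\mu_n:=\langle\sigma|_\ell\otimes\sigma'|_\ell\otimes\zeta|_{n-2\ell}\rangle$. This process is ergodic, and $\limsup_nd(\mu_n,\zeta)\le4\gamma$. So for small $\gamma$ we have $\mu_n\in C_N$ for all large $n$.

For large $n$, with probability at least $1/5$ the first block boundary of $\mu_n$ falls in $[n/4,n/2)$. Given this event, the first $n$ symbols have the law of $Y$. Therefore $P(1-\varphi_n^{\zeta,\gamma})\le5\varepsilon$ for all large $n$ and all $P\in\Gamma_n(a)$. $\square$

*Proof of Theorem 2.1.* Suppose that $F$ is listable, and take the comparator of Lemma 5. Given a value $v=F(\sigma,\sigma')$, the statistic $T^v_n(z):=c_n(z,\sigma|_n\otimes\sigma'|_n)$ proves (a). Lemma 4 gives (b).

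Conversely, assume (a) and (b), and let $T^v$ be the tests in (a). For each gap $u<v$ define a statistic $S^{uv}$ as follows. If $\{F\ge v\}$ has a score $s'$, put $S^{uv}=\max(s',T^v)$. Otherwise $\{F\le u\}$ has a score $s'$, and we put $S^{uv}=\min(1-s',T^u)$. Enumerate as $g^1,g^2,\dots$ the countably many $S^{uv}$, together with the $T^v$ for $v$ in a countable dense subset of the values of $F$. Put $s:=\sum_i2^{-i}g^i$.

Let $F(a)>F(b)$, and let $Z$ and $Z'$ have laws in $\Gamma_n(a)$ and $\Gamma_n(b)$, with any joint law. For every $i$, either $g^i_n(Z)\to1$ or $g_n^i(Z')\to0$. So the negative part of $g_n^i(Z)-g_n^i(Z')$ tends to $0$.

For some $i$ this difference stays positive. Indeed, if $F(b)<F(a)$ is a gap we take its statistic, and otherwise we take $T^v$ with $F(b)<v<F(a)$. Therefore
$$\Pr\big(s_n(Z)>s_n(Z')\big)\to1 . \tag{2}$$

Run Algorithm 2 with $s$. By Lemma 1, with probability tending to $1$, the value of $D$ at each change point exceeds all its values at distance at least $m$ from the change points. The greedy step then begins with one candidate within $m$ of each change point. All other candidates are at least $\lambda n/2-m$ away from every change point.

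The blocks used for a candidate lie within $5L\le\lambda n/3$ of it. For a candidate near the change point $\pi_k$, all three pairs of blocks have type $a_k$. For any other candidate, this range contains no change point and at most one restart. So at least two of its three pairs have a type in $\Delta$, and its median lies between the scores of two such pairs.

The grid is deterministic and has a bounded number of blocks. Hence (2) holds simultaneously for all comparisons between pairs of blocks that each lie within a segment. The resulting order is $F$-consistent. $\square$

*Proof of Theorem 1.* (1) If $R$ can be counted, then counting on a concatenation of two samples tests $R$. If $s$ tests $R$, then by the preceding argument $\kappa_R$ is consistently estimated by the number of candidates in Algorithm 2 with median above $1/2$. Finally, a test $s$ gives the two scores $s$ and $1-s$, and scores $s,s'$ for $R$ and its complement give the test $\mathbb 1\{s>s'\}$.

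(2) The empty class is trivial. Otherwise apply Theorem 2.1 to $\mathbb 1_R$, for which (a) is vacuous.

(3) Run Algorithm 1 with a score $s$ for $R$. For $t$ at distance less than $m$ from a change point $\pi_k$, the pair $Z_2^m(t)$ is one of at most three fixed pairs of blocks, each with law in $\Gamma_m(a_k)$.

Together with Lemma 1, this shows that $g$ stays positive at the boundaries with type in $R$. It also shows that $g$ tends to $0$ uniformly outside their open $m$-neighbourhoods. A greedy choice in one such neighbourhood deletes all of it and none of the others. So, with probability tending to $1$, the first $\kappa_R$ entries lie one in each neighbourhood.

For the converse, let $R$ be nonempty. Apply Lemma 6 with any $(\sigma,\sigma')\in R$, and then Lemma 2(i). $\square$

*Proof of Theorems 2.2 and 2.3.* Thresholding $\hat F_n$ gives (a) and (b). Conversely, let $F$ be listable, with values forming a nondegenerate interval $I$. Choose $(v_i)$ dense in $I$, and put $s=\sum_i2^{-i}T^{v_i}$ and $\Lambda(t)=\sum_{v_i\le t}2^{-i}$. Under $a$,
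$$\Lambda(F(a)-)-o_P(1)\le s_n\le\Lambda(F(a))+o_P(1).$$
Since $\Lambda$ is strictly increasing on $I$, the estimator $\inf\{t\in I:\Lambda(t)\ge s_n\}$ tends to $F(a)$. (Set it to $0$ when the set is empty.)

Now let $M=\mathcal E$ and let $F$ be freely listable. If $0<F(a)<F(\sigma,\sigma')$, the two conclusions of Lemma 6 contradict each other at $a$. So $F$ has at most one positive value, and Theorem 1.3 completes the proof. $\square$

## 6 Examples

We first give two obstructions to scorability. Let $\Phi(p,p')$ be the set of pairs in $\Theta$ with one-dimensional marginals $p$ and $p'$. In the *support topology*, $p_j\to p$ means ordinary convergence with eventually equal supports. Write $q^\infty$ for the i.i.d. process with marginal $q$.

**Lemma 7.** *Let $M=\mathcal E$, and let $G$ and $B$ be disjoint Borel subsets of $\Theta$. Then $G$ is not scorable against $B$ in either of the following cases.*

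*(i) $G$ is a nonempty relatively open subset of $\Delta$ and lies in the closure of $B$.*

*(ii) $G$ is a nonempty relatively open subset of $\Phi(p,p')$, and $B$ contains $\Phi(p_j,p_j')$ for a sequence $(p_j,p'_j)\to(p,p')$ in the support topology.*

*Proof.* Suppose otherwise. The space $G$ is Polish, and freeness depends only on closures. By Lemma 2(ii) and Baire's theorem, some nonempty relatively open $U\subseteq G$ is $1/5$-free of $B$.

(i) Choose an open ball $O\subset\mathcal S$, centred at an ergodic process, such that $(\rho,\rho)\in U$ for all ergodic $\rho\in O$. Pick $(\sigma,\sigma')\in B\cap O^2$ and put $\mu=(\sigma+\sigma')/2\in O$. By (F1), $Q=\mu\otimes\mu$ belongs to $K(U)$. But $W_Q(B)\ge1/4$.

(ii) Choose $(\rho,\rho')\in U$ and $t\in(0,1/2)$ such that $U$ contains every pair in $\Phi(p,p')$ whose coordinates are within $6t$ of $\rho$ and $\rho'$. For large $j$,
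$$q=p+(p_j-p)/t\qquad\text{and}\qquad\tilde q=p-(1-t)(p_j-p)/t$$
are probability vectors. A block approximation $\sigma$ of $(1-t)\rho+tq^\infty$ with long blocks is ergodic, has marginal $p_j$, and is within $3t$ of $\rho$. Then $\mu=(1-t)\sigma+t\tilde q^\infty$ has marginal $p$ and is within $5t$ of $\rho$.

Construct $\sigma'$ and $\mu'$ likewise, with the same $j$. By (F1), $Q=\mu\otimes\mu'$ belongs to $K(U)$. But $(\sigma,\sigma')\in B$, so $W_Q(B)\ge(1-t)^2>1/4$. $\square$

**Corollary 1.** *Let $C$ be a Borel set of pairs of distinct distributions on $\mathcal X$, and let $R_C=\bigcup_{(p,p')\in C}\Phi(p,p')$. The conditions on $C$ in the table are necessary and sufficient. For $M=\mathcal E$, the class $R_C$ is freely listable if and only if $C$ is open in the support topology.*

| Model | $R_C$ can be counted | $R_C$ is listable |
|---|---|---|
| i.i.d. (usual topology) | $F_\sigma$ and $G_\delta$ | $F_\sigma$ or $G_\delta$ |
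| $\mathcal E$ (support topology) | open and closed | open or closed |

*Proof.* By Theorem 1 it suffices to decide when $R_C$ is scorable, for an arbitrary Borel set $C$ of pairs.

In the i.i.d. model, a family as in Lemma 2(i) exhibits $C$ as the $F_\sigma$ set $\bigcup_{j,N}\bigcap_{n\ge N}\{\min_{P}P\varphi^j_n\ge1/2\}$. Conversely, let $C=\bigcup_jC_j$ with each $C_j$ closed. Then Lemma 2(i) applies to the indicators that the pair of empirical marginals is within $n^{-1/3}$ of $C_j$.

For $M=\mathcal E$, empirical marginals converge in the support topology, which is metrizable. If $C$ is open, their distance to the complement of $C$, truncated at $1$, is a score. If $C$ is not open, Lemma 7(ii) applies. $\square$

For binary ergodic data, let $\Delta p$ be the absolute jump in the mean, and fix $\delta\in(0,1)$. The class $\{\Delta p>\delta\}$ is freely listable. The class $\{\Delta p\ge\delta\}$ is listable, but only with $\lambda$. The class $\{0<\Delta p\le\delta\}$ is not listable.

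For coin tosses, in the spirit of [3], the irrational jumps can be listed but not counted. The changes from a rational to an irrational bias cannot be listed.

**Corollary 2.** *Let $M=\mathcal E$.*

1. *Every open class is freely listable. This includes the class of all changes and the classes $\{\bar d>\delta\}$, $\delta\ge0$.*
2. *The class of changes that preserve the one-dimensional marginal is not listable.*
3. *No list consistently puts the changes of marginal first and the remaining changes next.*
4. *The distance $d$ and the absolute jump in entropy rate are listable, but not freely listable. The distance $\bar d$ is not listable.*
5. *The class of changes to a process that is not weakly mixing is freely listable. Such processes include the rotations used in the experiments of [10].*

*Proof.* (1) For open $R$, a score is $\inf_{(\sigma,\sigma')\notin R}\frac14\big(\hat d(\mathbf x,\sigma)+\hat d(\mathbf x',\sigma')\big)$. The distance $\bar d$ is the minimum of $\Pr(X_1\ne X_1')$ over stationary joinings. It is lower semicontinuous, because limits of joinings are joinings.

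(2) Call this class $R$, and let $u$ be uniform on $\mathcal X$. Apply Lemma 7(ii) with $G=\Phi(u,u)\setminus\Delta$, $p_j\ne u$ and $p_j'=u$. It shows that $R$ is not scorable.

Let $\alpha$ be the periodic process that cycles through the alphabet. For $\rho\in\mathcal E$ and small $t>0$, long block approximations of $(1-t)\rho+tu^\infty$ and $(1-t)\rho+t\alpha$ form a pair in $R$ close to $(\rho,\rho)$. By Lemma 7(i), $\Theta\setminus R$ is not scorable either. Theorem 1.2 applies.

(3) Give the two kinds of change sizes $2$ and $1$. Condition (a) at $v=1$ would make $\Delta$ scorable against the changes of marginal. But $\rho$ and a long block approximation of $(1-t)\rho+tq^\infty$, with $q\ne\rho|_1$, form such a change arbitrarily close to $(\rho,\rho)$. This contradicts Lemma 7(i).

(4) Both $d$ and the entropy rate can be estimated consistently [20, 21], so the first claim follows from Theorem 2.

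The distance $\bar d$ takes the value $1/8$. If it were listable, (a) would make $\Delta$ scorable against $\{\bar d>1/8\}$. Take any $\rho\in\mathcal E$ with $\sum_{x\in\mathcal X}\rho(x)^2<3/4$, and a sequence whose frequencies converge to $\rho$. The periodic processes that repeat its first $n$ and its first $n+1$ symbols both converge to $\rho$. Their periods are coprime, so their only joining is the product. Their $\bar d$-distance therefore tends to $1-\sum_x\rho(x)^2>1/4$, contradicting Lemma 7(i).

(5) The uniform Wiener–Wintner theorem (see [1]) states that, for a weakly mixing system and a bounded $f$ of mean zero,
$$\sup_\omega\Big|\frac1n\sum_{k\le n}e^{ik\omega}f\circ T^k\Big|\to0\quad\text{almost surely}.$$
Compute this supremum on $\mathbf x'$ for the indicator of each word, centred at its frequency. Take a convex combination over all words, with positive weights, and multiply by $\hat d(\mathbf x,\mathbf x')/2$. The result tends to $0$ off the class.

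If $\rho'$ is not weakly mixing, the indicator of some word is not orthogonal to some nonconstant eigenfunction. At the corresponding $\omega$, the ergodic theorem shows that the modulus of the average has a positive limit. So the statistic is a score, and Theorem 1.3 applies. $\square$

## 7 Outlook

Passing from counting to listing replaces a condition on both a class and its complement by the same condition on either one. Three questions remain open.

First, our theorems concern convergence in probability. The negative results also exclude almost sure consistency, but the almost sure criterion may be different, since the two notions differ for tests [22]. Second, the negative examples persist over larger alphabets, but the proof of the dichotomy uses compactness and continuity that fail for measurable procedures on real-valued data. Third, Lemma 2(ii) gives a topological condition that is necessary for scorability, and we do not know whether it is sufficient.
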